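# THE EXACT RISK AT EVERY DEPTH FOR QUADRATIC IN-CONTEXT LEARNING WITH PROTECTED-LABEL BILINEAR TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic function on $\mathbb R^d$ has $N=\Theta(d^2)$ coefficients. A protected-label bilinear Transformer of width $O(d)$ is known to learn such a function in context with three blocks, but not with two. What does each further block contribute? We show that, with $n\sim\gamma N$ Gaussian examples, the least relative risk of $L$ blocks over all weights converges to
$$\frac{1}{1+\gamma+\cdots+\gamma^{\lfloor (L-1)/2\rfloor}}$$
at every width from $2d+4$ to $o(d^{3/2}/\sqrt{\log d})$. The two-to-three-block separation is therefore the first of infinitely many. At every odd depth $L\ge3$, the width needed for some fixed risk falls from $\widetilde\Omega(d^{3/2})$ to $O(d)$. The known three-block circuit is asymptotically optimal, a fourth block gains nothing, and five blocks reduce the context needed for small risk $\varepsilon$ from about $N/\varepsilon$ to about $N/\sqrt\varepsilon$.

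## 1 Introduction

In in-context learning (ICL), a Transformer with fixed weights infers a function from the examples in its prompt. Regression tasks make it possible to ask how well a given architecture can do this (Garg et al., 2022). Quadratic regression is the simplest case in which the task has far more coefficients than the input has coordinates.

Sun et al. (2026) studied this task with bilinear Transformers. For the same model, Anonymous (2026) proved a depth–width separation. Two blocks of width $o(d^2)$ have optimal relative risk tending to one. Three blocks of width $2d+5$ reach risk $1/(1+\gamma)+o(1)$ from $\gamma N$ examples. Beyond two blocks, that paper's only lower bound is the Bayes risk $(1-\gamma)_+$, and it leaves the optimal three-block risk open.

We determine the optimal risk for three blocks and for every larger fixed depth. It equals the risk of $\lfloor(L-1)/2\rfloor$ optimally tuned gradient steps on the quadratic features. The main work is the lower bound, since a network with arbitrary weights need not resemble an iterative solver.

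**Our contributions.**

- **The exact risk at every depth.** We prove matching upper and lower bounds, including the constant, with no restriction on the weights (Theorem 3.1).
- **An infinite sequence of separations.** For every $k\ge1$, the width needed for a suitable fixed risk drops polynomially between $2k$ and $2k+1$ blocks (Corollary 3.2).
- **Statistical consequences.** We obtain the exact context-length threshold at each depth and the exact gap to the Bayes risk (Section 6).

### 1.1 Related work

**The closest depth–width comparison.** Our task, architecture and risk are those of Anonymous (2026). Our construction iterates that paper's device of applying a label-weighted matrix through attention and then taking an inner product. For $L\le2$, its lower bound covers more widths than ours. Our contribution concerns $L\ge3$.

**Learning algorithms and lower bounds.** Linear attention can run gradient descent (von Oswald et al., 2023), and Bordelon et al. (2026) analyze how the resulting error scales with depth. Optimal first-order methods for a Marchenko–Pastur spectrum are due to Pedregosa & Scieur (2020), and we use their polynomials. Lower bounds for first-order methods (Nemirovski & Yudin, 1983; Celentano et al., 2020) do not automatically cover Transformers, which can also run Newton iterations (Giannou et al., 2024). Gatmiry et al. (2024) and Chen et al. (2024) prove multilayer lower bounds for linear regression and function composition, respectively.

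**Proof techniques.** Testing a polynomial estimator against a dual certificate is standard in low-degree estimation (Schramm & Wein, 2022; Sohn & Wein, 2025). Choosing perturbations that an algorithm cannot see recalls the resisting oracles of Nemirovski & Yudin (1983). Lemma A.1 is a block version of the leverage-score reweighting of Cohen et al. (2015).

## 2 Problem Setup

### 2.1 Quadratic task distribution

Let $\phi(x)\in\mathbb R^N$, with $N=\binom{d+2}2$, list the monomials of degree at most two. Draw $\theta\sim\mathcal N(0,I_N)$ and $x_1,\dots,x_n,q\sim\mathcal N(0,I_d)$ independently. Put $f_\theta=\theta^\top\phi$, $y_t=f_\theta(x_t)$ and $X=(x_1,\dots,x_n)$. The task variance is $V=\mathbb Ef_\theta(q)^2=N+2d$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|A\|_r=(\mathbb E|A|^r)^{1/r}$. We use three standard facts about a polynomial $p$ of degree at most $D$ in independent standard Gaussians (Janson, 1997).

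- **(G1)** $\|p\|_r\le C_{r,D}\|p\|_2$.
- **(G2)** $\|\nabla^rp\|_2^2\le D^r\|p\|_2^2$.
- **(G3)** $\mathbb E\,\partial^\alpha p=\mathbb E\,pH_\alpha$, where $H_\alpha$ is the product of Hermite polynomials with leading monomial $x^\alpha$.

### 2.2 Protected-label bilinear Transformer

A token has $w\ge d+1$ feature coordinates and a label coordinate. Context tokens start at $(1,x_t,0,\dots,0,y_t)$, and the query starts at $(1,q,0,\dots,0)$. Block $\ell$ applies two maps to every token:
$$z\mapsto \mathsf{FF}_\ell(z)=z+(W_{0,\ell}z)\odot(W_{1,\ell}z),\qquad\text{then}\qquad z\mapsto(I+P_\ell S_\ell Q_\ell)z .$$
The label row and label column of $W_{0,\ell}$ and $W_{1,\ell}$ are zero. The matrices $P_\ell,Q_\ell$ are unrestricted. The moment matrix $S_\ell$ is the average of $zz^\top$ over the $n$ context tokens after $\mathsf{FF}_\ell$.

The prediction $F$ is minus the final label coordinate of the query. It is symmetric in the examples and is a polynomial of degree at most $D:=6^L$ in the inputs and labels. Its degree in $(X,\theta,q)$ is at most $3D$.

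### 2.3 Relative risk and width complexity

Let $\Delta=F-f_\theta(q)$. The relative risk is $\|\Delta\|_2^2/V$. Let $\mathcal R_L^\star(d,w,n)$ be its infimum over all weights, and let $W^\star(d,L,n,\varepsilon)$ be the least $w$ with $\mathcal R_L^\star\le\varepsilon$. Padding with zero weights shows that $\mathcal R^\star_L$ is nonincreasing in $L$ and $w$.

Throughout, $L$ and $\gamma\in(0,\infty)$ are fixed, $d\to\infty$, and $n/N\to\gamma$. Constants and $o(1)$ terms never depend on the width or the weights.

## 3 The Width Threshold at Every Odd Depth

Define
$$\rho_k(\gamma)=\frac1{1+\gamma+\cdots+\gamma^k},\qquad \eta=\frac{w\sqrt{\log d}}{d^{3/2}} .$$

**Theorem 3.1 (Exact risk at every depth).** *Let $k=\lfloor(L-1)/2\rfloor$.*

1. *There is a constant $C=C(L,\gamma)$ such that, for every width $w$,*
$$\mathcal R_L^\star(d,w,n)\ge\rho_k(\gamma)-C\eta-o(1).$$
2. *At width $2d+4$, we have $\mathcal R_L^\star(d,2d+4,n)\le\rho_k(\gamma)+o(1)$.*

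*Hence $\mathcal R_L^\star(d,w,n)\to\rho_k(\gamma)$ whenever $2d+4\le w=o(d^{3/2}/\sqrt{\log d})$.*

Sections 4 and 5 prove the two parts. Up to the logarithm, the width condition says that a moment matrix, with about $w^2$ entries, is smaller than the prompt, with about $nd$ entries.

**Corollary 3.2 (Separation at every odd depth).** *Fix $k\ge1$ and $\rho_k(\gamma)<\varepsilon<\rho_{k-1}(\gamma)$. There is $c>0$ such that, for all large $d$,*
$$W^\star(d,L,n,\varepsilon)\ \begin{cases}\ge c\,d^{3/2}/\sqrt{\log d},&L\le2k,\\ \le2d+4,&L\ge2k+1.\end{cases}$$
*Moreover, $W^\star(d,L,n,\varepsilon)\le N$ for every $L\ge k$.*

The displayed bounds follow from the theorem and monotonicity in $L$. The last bound is proved in Section 5. It shows that $2k$ blocks can reach the target if they are wide enough.

### 3.1 How two blocks make one step

A gradient step needs the matrix $A=n^{-1}\sum_tb_tx_tx_t^\top$, where $b_t$ is the current residual. One feed-forward map forms $b_tx_t$, after which attention supplies $Ax_t$. A second feed-forward map forms $x_t^\top Ax_t$, which updates the residual. The theorem says that no narrow network can merge these two multiplications, or gain from any other use of its blocks.

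## 4 Why Narrow Networks Need Two Blocks per Step

We may assume $\eta\le1$, since part 1 is otherwise trivial. Let $e=(a,b)$ range over the $m=\binom d2$ pairs with $a<b$. Put $\psi_e(x)=x_ax_b$, and let $\vartheta\in\mathbb R^m$ be the corresponding part of $\theta$. Let $\Xi(x)$ be the $m\times m$ matrix whose $(e,e')$ entry is the Hermite product with leading monomial $\psi_e\psi_{e'}$. Define the *chain coefficients*
$$c_s=\mathbb E\big[\Delta\cdot\psi(q)^\top\Xi(x_1)\cdots\Xi(x_s)\,\vartheta\big].$$
They measure how much task information reaches the query through $s$ examples in succession. We first show that chains longer than $k$ are negligible, and then deduce the risk bound.

### 4.1 Perturbations that attention cannot see

Let $G$ be a set of tokens with base inputs $X^0=(x_t^0)_{t\in G}$, and put $H_G=\bigoplus_{t\in G}\mathbb R^d$. A tensor $Y\in H_G^{\otimes4}$ acts on polynomials in $(x_t)_{t\in G}$ by $Y[p]=\langle Y,\nabla^4p(X^0)\rangle$. For $\alpha\in[d]^4$, put
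$$U^G_\alpha=\sum_{t\in G}\mathbf e_{t,\alpha_1}\otimes\mathbf e_{t,\alpha_2}\otimes\mathbf e_{t,\alpha_3}\otimes\mathbf e_{t,\alpha_4}.$$
These tensors are orthogonal, with squared norm $|G|$.

Let $\mathcal Z\ni1$ be a space of polynomials on $\mathbb R^d$, and let $\mathcal Z^j$ be the span of products of $j$ of its elements. Write $\sigma^G_v=\sum_{t\in G}(v(x_t)-v(x_t^0))$. Call $Y$ *silent* if

- **(S1)** $Y[\sigma^G_v\,p]=0$ for all $v\in\mathcal Z^2$ and all polynomials $p$;
- **(S2)** $Y[\sigma^G_v]=0$ for all $v\in\mathcal Z^3$.

**Lemma 4.1 (Silent approximation).** *Let $\bar w=\dim\mathcal Z\ge2$, and let $\mathcal S$ be the space of silent tensors. For a universal constant $C$,*
$$\sum_{\alpha\in[d]^4}\operatorname{dist}(U^G_\alpha,\mathcal S)^2\le C\big(\bar w^2d^3\log\bar w+|G|\bar wd^2\big).$$

*Proof idea.* Among four derivatives of a product of three functions, two fall on the same factor. So (S2) costs only $O(\bar wd^2)$ of the $d^4$ directions at each token. For (S1), we cancel the effect of moving one token by moving others. Appendix A gives the complete proof. □

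### 4.2 Long chains are negligible

Fix $s$ with $k<s\le D$. Partition the context into groups $G_1,\dots,G_s$ of size at least $\lfloor n/s\rfloor$, and consider the derivative tensor
$$T=\nabla_q^2\,\nabla^4_{G_1}\cdots\nabla^4_{G_s}\nabla_\vartheta F .$$
Treat $S=(S_1,\dots,S_L)$ as free variables. Let $z_\ell(x,y;S)$ be the state after $\mathsf{FF}_\ell$ of a token with input $x$ and label $y$. It is a polynomial that involves only $S_1,\dots,S_{\ell-1}$.

Fix any point $(X^0,\theta^0,q^0)$, with moment matrices $S^0$. Let $\mathcal Z$ be spanned by $1$, the coordinates of $x$, and the coordinates of
$$\bar z_\ell(x)=z_\ell(x,f_{\theta^0}(x);S^0),\qquad 1\le\ell\le L.$$
Then $\dim\mathcal Z\le(L+1)(w+1)$. Let $\mathcal S_i$ be the silent space of $G_i$. Let $\mathcal S_0\subseteq(\mathbb R^d)^{\otimes2}$ be the orthogonal complement of the Hessians at $q^0$ of the $w+1$ coordinates of $z_L(q,0;S^0)$.

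**Lemma 4.2 (Each group uses two blocks).** *At the chosen point, $T$ is orthogonal to $\mathcal S_0\otimes\mathcal S_1\otimes\cdots\otimes\mathcal S_s\otimes\mathbb R^m$.*

*Proof.* Take $Y_i\in\mathcal S_i$ and a pair $e$. Let a dot denote $\partial/\partial\vartheta_e$ at $\theta^0$. Regard $\mathcal Y=Y_0\otimes\cdots\otimes Y_s$ as a functional on polynomials in $(q,X)$, with $Y_0$ acting on the Hessian at $q^0$. We must show that $\mathcal Y[\dot F]=0$.

By (S1), $\mathcal Y$ annihilates the ideal generated by all $\sigma_v^{G_i}$ with $v\in\mathcal Z^2$. Write $\equiv$ for congruence modulo this ideal. At $\theta=\theta^0$, induction on $\ell$ gives
$$S_\ell\equiv\frac1n\sum_t\bar z_\ell(x_t)\bar z_\ell(x_t)^\top\equiv S_\ell^0 .$$
Apply the chain rule to the definition of $S_\ell$, and then substitute these congruences. This yields
$$\dot S_\ell\equiv\overline B_{\ell,0}+\sum_{0<j<\ell}\overline B_{\ell,j}\,\dot S_j,\qquad \overline B_{\ell,j}=\frac1n\sum_tB_{\ell,j}(x_t),$$
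where
$$B_{\ell,0}=\psi_e\,\partial_y(z_\ell z_\ell^\top),\qquad B_{\ell,j}=\partial_{S_j}(z_\ell z_\ell^\top)$$
are evaluated at $(x,f_{\theta^0}(x);S^0)$. Let $\Lambda_\ell(q)$ be the partial derivative of the prediction with respect to $S_\ell$ at $S^0$. Unrolling the recursion gives
$$\dot F\equiv\sum_{r\ge1}\ \sum_{0=\ell_0<\ell_1<\cdots<\ell_r\le L}\Lambda_{\ell_r}(q)\,\overline B_{\ell_r,\ell_{r-1}}\cdots\overline B_{\ell_1,\ell_0}.\tag{1}$$

Call $\ell-j$ the *length* of the factor $\overline B_{\ell,j}$. We claim that every entry of $B_{\ell,\ell-1}$ lies in $\mathcal Z^3$.

For $\ell=1$, label protection makes $\partial_yz_1$ constant. The entries are then combinations of the functions $x_ax_b\bar z_{1,i}$.

For $\ell>1$, we have $z_\ell=\mathsf{FF}_\ell(u)$ with $u=(I+P_{\ell-1}S_{\ell-1}Q_{\ell-1})z_{\ell-1}$. Both $u$ and $\partial_{S_{\ell-1}}u$ have entries in $\mathcal Z$. Since $\mathsf{FF}_\ell$ is quadratic, $\partial_{S_{\ell-1}}z_\ell$ has entries in $\mathcal Z^2$. Multiplying by $\bar z_\ell$ proves the claim.

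Now expand (1) into scalar products, and split each average into its $s$ group sums. On each resulting term, $\mathcal Y$ factors over the query and the groups. The term vanishes in each of these cases:

- $\ell_r=L$, because the entries of $\Lambda_L$ are linear in $z_L(q,0;S^0)$ and $Y_0\in\mathcal S_0$.
- Some group receives no factor, because $Y_i[1]=0$.
- Some group receives exactly one factor and it has length one, by (S2).

In any other term, each group receives total length at least two, and all lengths sum to $\ell_r\le L-1$. This forces $2s\le L-1$, contrary to $s>k$. □

**Proposition 4.3 (Chain bound).** *For $k<s\le D$, we have $|c_s|\le C\eta\,m^{(s+1)/2}n^{-s/2}\|\Delta\|_2$.*

*Proof.* Define the deterministic tensor
$$\mathcal C=\sum_{e_0,\dots,e_s}U_{e_0}\otimes U^{G_1}_{e_0e_1}\otimes\cdots\otimes U^{G_s}_{e_{s-1}e_s}\otimes\mathbf e_{e_s},\qquad U_{(a,b)}=\mathbf e_a\otimes\mathbf e_b.$$
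Its squared norm is $m^{s+1}\prod_i|G_i|$. Since $f_\theta(q)$ does not depend on $X$, the tensor $T$ is a block of $\nabla^{4s+3}\Delta$. By (G2), (G3) and symmetry in the examples,
$$\|T\|_2\le C\|\Delta\|_2,\qquad\mathbb E\langle T,\mathcal C\rangle=c_s\prod_i|G_i|.\tag{2}$$

At a fixed point, let $\mathsf P_i$ project tensor factor $i$ onto $\mathcal S_i$. Each index $e_j$ occurs in two tensor factors, so the summands of $\mathcal C$ remain orthogonal after $I-\mathsf P_i$ is applied. For $i\ge1$, Lemma 4.1 and $d<w\le d^{3/2}$ give
$$\frac{|(I-\mathsf P_i)\mathcal C|^2}{|\mathcal C|^2}=\frac{\sum_{e,e'}\operatorname{dist}(U^{G_i}_{ee'},\mathcal S_i)^2}{m^2|G_i|}\le C\Big(\frac{w^2\log d}{nd}+\frac w{d^2}\Big)\le C\eta^2 .$$
For $i=0$, the ratio is at most $(w+1)/m\le C\eta^2$. By Lemma 4.2,
$$|\langle T,\mathcal C\rangle|=|\langle T,(I-\mathsf P_0\cdots\mathsf P_s)\mathcal C\rangle|\le C\eta\,|T|\,|\mathcal C|.$$
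The resulting inequality holds at every point and no longer involves the spaces $\mathcal S_i$. Take expectations and use (2). □

### 4.3 From chains to prediction error

For a function $A$ of the context inputs, let $A=\sum_BA_B$ be its orthogonal Hoeffding decomposition. The component $A_B$ depends only on $(x_t)_{t\in B}$ and has mean zero in each of these inputs. Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto $\{\psi(x_1),\dots,\psi(x_D)\}^\perp$. Appendix B proves the following estimates.

**Lemma 4.4 (Components of the projector).** *For $0\le s\le D$, we have $\|\Pi_{[s]}\|_2^2\le(1+o(1))\,s!\,m^{1-s}$. For $1\le s\le D$,*
$$\Big\|\Pi_{[s]}-(-m)^{-s}\sum_{\pi\in\mathfrak S_s}\Xi(x_{\pi(1)})\cdots\Xi(x_{\pi(s)})\Big\|_2\le Cd^{-1/2}m^{(1-s)/2}.$$

*Proof of Theorem 3.1, part 1.* Put $M(X)=\mathbb E_{\theta,q}[\Delta\,\psi(q)\vartheta^\top]$. The functions $\psi_e(q)\vartheta_{e'}$ are orthonormal, so Bessel's inequality gives
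$$\sum_s\binom ns\|M_{[s]}\|_2^2=\|M\|_2^2\le\|\Delta\|_2^2.\tag{3}$$

Each monomial of $F$ in the inputs and labels involves at most $D$ examples. Spread it equally over the $D$-element sets containing those examples. This writes $F$ as the average, over all such sets, of one symmetric polynomial $F_0$ in $D$ examples and the query. Gaussian integration by parts in $\vartheta$ gives
$$h(x_1,\dots,x_D):=\mathbb E_{\theta,q}[F_0\,\psi(q)\vartheta^\top]=\sum_{t\le D}\mathbb E_{\theta,q}[\psi(q)\,\partial_{y_t}F_0]\;\psi(x_t)^\top .$$
Hence $h\Pi=0$.

The matrix $M$ is the average of $h-I$ over the same sets, so $\binom nsM_{[s]}=\binom Ds(h-I)_{[s]}$. Therefore
$$m-D\le\mathbb E\operatorname{tr}\Pi=-\mathbb E\langle h-I,\Pi\rangle=-\sum_{s=0}^D\binom ns\mathbb E\langle M_{[s]},\Pi_{[s]}\rangle.\tag{4}$$

By Cauchy–Schwarz, (3) and Lemma 4.4, the terms with $s\le k$ contribute at most
$$\|\Delta\|_2\Big(\sum_{s\le k}\binom ns\|\Pi_{[s]}\|_2^2\Big)^{1/2}\le\sqrt m\,\|\Delta\|_2\big(\rho_k(\gamma)^{-1/2}+o(1)\big).$$
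For $s>k$, each ordered product in Lemma 4.4 has expected inner product $c_s$ with $M_{[s]}$, because $\mathbb E\Xi=0$. By Proposition 4.3 and (3), the corresponding term of (4) is at most
$$(n/m)^s|c_s|+Cd^{-1/2}m^{(1-s)/2}\binom ns^{1/2}\|\Delta\|_2\le C\eta\sqrt m\,\|\Delta\|_2 .$$
Thus $m-D\le\sqrt m\,\|\Delta\|_2\,(\rho_k(\gamma)^{-1/2}+C\eta+o(1))$. Since $m/V\to1$, part 1 follows. □

## 5 Attaining the Bound with Linear Width

For $k=0$, the zero predictor suffices. Let $k\ge1$, and use the features and kernel
$$\chi(x)=\frac{xx^\top-|x|^2I/d}{\sqrt2},\qquad K(x,x')=\langle\chi(x),\chi(x')\rangle=\frac{(x^\top x')^2}2-\frac{|x|^2|x'|^2}{2d}.$$
We regard $\chi$ as a vector in the space of traceless symmetric matrices, of dimension $m'=m+d-1$. It is isotropic there, and the $\psi_e$ are $m$ of its coordinates in an orthonormal basis. Let $\Phi$ have rows $\chi(x_t)^\top$, and put $\Sigma=\Phi^\top\Phi/n$.

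### 5.1 Two blocks for each gradient step

Given $\lambda_1,\dots,\lambda_k>0$, we implement
$$\widehat\beta_0=0,\qquad\widehat\beta_j=\widehat\beta_{j-1}+\frac{\Phi^\top(y-\Phi\widehat\beta_{j-1})}{n\lambda_j},\qquad F=\chi(q)^\top\widehat\beta_k.\tag{5}$$

We may allow a sublayer to *overwrite* a feature coordinate. Indeed, for $\tau\ne0$, the update $z_i\leftarrow\tau z_i+(\text{increment})$ is exactly realizable. Store $z_i$ multiplied by a known scale, divide that scale by $\tau$ at the update, and absorb all scales into the weights. For fixed $d$ and $n$, the resulting risk is a polynomial in $\tau$. Its value at $\tau=0$ is therefore an upper bound on the infimum $\mathcal R_L^\star$.

Use the $2d+4$ feature coordinates $(c,x,u,\nu,b,\kappa)$, with $c=1$ and $x,u\in\mathbb R^d$. Assignments within a sublayer are simultaneous.

- **Block 1.** The feed-forward map sets $u_a\leftarrow x_a^2$. Attention with $P=\mathbf e_b\mathbf e_c^\top$ and $Q=\mathbf e_c\mathbf e_y^\top$ copies each token's label into $b$.
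- **Block $2j$.** The feed-forward map sets $u\leftarrow bx$ and $\kappa\leftarrow b\nu$. When $j=1$, it uses $\sum_au_a=|x|^2$ in place of $\nu$, and also sets $\nu\leftarrow c\sum_au_a$. Attention with values $u_t$ and scores $x_t^\top x$ then overwrites $u$ by $n^{-1}\sum_tb_tx_t(x_t^\top x)$.
- **Block $2j+1$.** The feed-forward map sets $u_a\leftarrow u_ax_a$. Attention uses
$$P=-\lambda_j^{-1}(\mathbf e_b+\mathbf e_y)\mathbf e_c^\top,\qquad Q=\tfrac12\,\mathbf e_c\sum_a\mathbf e_{u_a}^\top-\tfrac1{2d}\,\mathbf e_\kappa\mathbf e_\nu^\top .$$
This subtracts $(n\lambda_j)^{-1}\sum_tb_tK(x_t,x)$ from both $b$ and the label.

By induction, after block $2j+1$ both coordinates equal $y_t-\chi(x_t)^\top\widehat\beta_j$ at token $t$, and $-\chi(q)^\top\widehat\beta_j$ at the query. So $2k+1\le L$ blocks compute (5).

At width $N$, the same predictor takes only $k$ blocks, by the construction of Sun et al. (2026). The first feed-forward map writes all monomials. Attention layer $j$ then uses the score $K$ and $P=-\lambda_j^{-1}\mathbf e_y\mathbf e_y^\top$.

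### 5.2 Why the risk is $\rho_k(\gamma)$

Let $\mu$ be the Marchenko–Pastur law with mean one and ratio $1/\gamma$. Appendix C proves the next lemma.

**Lemma 5.1 (Spectral moments).** *For every fixed polynomial $p$, we have $\mathbb E\operatorname{tr}p(\Sigma)/m'\to\int p\,d\mu$ and $\mathbb E\|p(\Sigma)\|_{\rm op}^2=O(d)$.*

The orthonormal polynomials of $\mu$ are given by the classical recurrence
$$\pi_0=1,\qquad\pi_1=\sqrt\gamma\,(\lambda-1),\qquad\pi_{j+1}=\sqrt\gamma\,(\lambda-1-\gamma^{-1})\pi_j-\pi_{j-1}.$$
Hence $\pi_j(0)=(-\sqrt\gamma)^j$. The polynomial $p=\rho_k(\gamma)\sum_{j\le k}\pi_j(0)\pi_j$ therefore satisfies
$$p(0)=1,\qquad\int p^2\,d\mu=\rho_k(\gamma).$$
It is orthogonal to all polynomials of lower degree under $\lambda\,d\mu(\lambda)$, so it has $k$ positive roots. Take these as $\lambda_1,\dots,\lambda_k$. Then $\widehat\beta_k=g(\Sigma)\Phi^\top y/n$, where $\lambda g(\lambda)=1-p(\lambda)$.

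Write $f_\theta=\beta^\top\chi+r$, where $\beta^\top\chi=\vartheta^\top\psi$. The vector $\beta$ is independent of $X$, with $\mathbb E\beta\beta^\top\preceq I$. The remainder has $\mathbb Er(q)^2=V-m=4d+1$. With $\mathbf r=(r(x_t))_t$,
$$\Delta=-\chi(q)^\top p(\Sigma)\beta+\chi(q)^\top g(\Sigma)\Phi^\top\mathbf r/n-r(q).$$
The first term has second moment at most $\mathbb E\operatorname{tr}p(\Sigma)^2=(\rho_k(\gamma)+o(1))m'$. By Cauchy–Schwarz, Lemma 5.1 and (G1), the second has second moment at most
$$\mathbb E\big[\|\Sigma g(\Sigma)^2\|_{\rm op}\,|\mathbf r|^2/n\big]=O(d^{3/2}).$$
The last two terms are thus $o(\sqrt V)$ in $L^2$, and $m'/V\to1$. This proves part 2 of Theorem 3.1 and the last claim of Corollary 3.2. □

## 6 Statistical Limits at Each Depth

Anonymous (2026, Eq. 18) places the limiting optimal risk of three blocks of width $2d+5$ between $(1-\gamma)_+$ and $1/(1+\gamma)$. Theorem 3.1 shows that the upper endpoint is correct, for four blocks as well as three. Since $\rho_k$ is strictly decreasing in $\gamma$ for $k\ge1$, the theorem also determines the context needed at each depth.

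**Corollary 6.1 (Context threshold).** *Fix $L\ge3$ and $0<\varepsilon<1$, and let $2d+4\le w=o(d^{3/2}/\sqrt{\log d})$. Let $\gamma^\star>0$ solve $\rho_{\lfloor(L-1)/2\rfloor}(\gamma^\star)=\varepsilon$. For all large $d$, risk $\varepsilon$ is attainable if $\gamma>\gamma^\star$ and unattainable if $\gamma<\gamma^\star$.*

As $\varepsilon\to0$, we have $\gamma^\star\sim\varepsilon^{-1/k}$. For $\varepsilon=0.01$, three, five and seven blocks need about $99N$, $9.5N$ and $4.2N$ examples.

The values $\rho_k(\gamma)$ decrease strictly in $k$ to the Bayes limit $(1-\gamma)_+$. The gap is $1/(k+1)$ at $\gamma=1$, and it decays geometrically for $\gamma\ne1$. Linear width therefore comes arbitrarily close to the Bayes risk, but attains it at no fixed depth.

## 7 Conclusion

At proportional context length, an optimal narrow protected-label Transformer gains exactly one gradient step from every two blocks after the first. This gives a depth–width separation at every odd depth from three on.

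Our lower bound stops at width $d^{3/2}/\sqrt{\log d}$. For $L\ge3$, we do not know whether the same risk persists up to width $o(d^2)$. The results concern fixed $L$ and $\gamma$. They describe what the architecture can represent with unbounded weights, and do not address training.

## A Complete Construction of Silent Tensors

### A.1 Reweighting

**Lemma A.1.** *Let $J_t:\mathcal A_t\to\mathbb R^R$ be finitely many linear maps on Euclidean spaces, and let $\delta>0$. There are matrices $0\preceq A_t\preceq J_tJ_t^\top$ with sum $A$, and subspaces $\mathcal U_t\subseteq\mathcal A_t$ of total codimension at most $2R/\delta$, such that*
$$A_t\preceq\delta A,\qquad\sum_tJ_t\mathsf P_{\mathcal U_t}J_t^\top\preceq2A .$$

*Proof.* For $B\succ0$, put $\Omega_t(B)=(I+J_t^\top(\delta B)^{-1}J_t)^{-1}$. Fix $\epsilon>0$. The continuous map $B\mapsto\epsilon I+\sum_tJ_t\Omega_t(B)J_t^\top$ preserves the compact convex set
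$$\Big\{B:\ \epsilon I\preceq B\preceq\epsilon I+\sum_tJ_tJ_t^\top\Big\}.$$
By Brouwer's theorem it has a fixed point $B$.

Let $K_t=(\delta B)^{-1/2}J_t$. The singular value decomposition shows that $K_t\Omega_tK_t^\top\preceq I$ and $\operatorname{tr}K_t\Omega_tK_t^\top=\operatorname{tr}(I-\Omega_t)$. Consequently,
$$J_t\Omega_tJ_t^\top\preceq\delta B,\qquad\sum_t\operatorname{tr}(I-\Omega_t)=\operatorname{tr}\big((\delta B)^{-1}(B-\epsilon I)\big)\le R/\delta .$$
Let $\epsilon\to0$ along a sequence on which all $\Omega_t$ converge. Take $A_t=J_t\Omega_tJ_t^\top$, and let $\mathcal U_t$ be spanned by the eigenvectors of $\Omega_t$ with eigenvalue at least $1/2$. □

### A.2 Proof of Lemma 4.1

Let $v_1,\dots,v_R$ span $\mathcal Z^2$, with $R=\bar w^2$. For $Y\in H_G^{\otimes r}$, define
$$J_rY=\big(\langle Y,\nabla^r\sigma^G_{v_j}(X^0)\rangle\big)_{j\le R}.$$
This map reads only the *diagonal blocks* of $Y$, in which all $r$ slots belong to one token. Let $J_{t,r}$ be its restriction to the block of token $t$. We identify $\bigoplus_t(\mathbb R^d)^{\otimes r}$ with the block-diagonal tensors.

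Call $Y\in H_G^{\otimes r}$ *screened* if, for every nonempty proper subset $I\subset[r]$, applying $J_{|I|}$ to the slots in $I$ gives zero. By the Leibniz rule and $\sigma^G_v(X^0)=0$, a screened $Y\in H_G^{\otimes4}$ with $J_4Y=0$ satisfies (S1). Since $\mathcal Z^2\subseteq\mathcal Z^3$, a screened tensor satisfying (S2) is silent.

**Step 1: discard a few directions at each token.** Set $\delta=1/(600\log(226R))$ and $\mathcal A_{t,1}=\mathbb R^d$. For $r=1,2,3$ in turn, apply Lemma A.1 to the maps $J_{t,r}|_{\mathcal A_{t,r}}$ to obtain subspaces $\mathcal U_{t,r}$. Then define
$$\mathcal A_{t,r+1}=\bigcap_{\emptyset\ne I\subsetneq[r+1]}\mathcal U_{t,|I|}\otimes(\mathbb R^d)^{\otimes(r+1-|I|)},$$
where the first factor occupies the slots in $I$, in increasing order. By induction, the codimensions of both $\mathcal U_{t,r}$ and $\mathcal A_{t,r}$ in $(\mathbb R^d)^{\otimes r}$ sum over $t$ to $O(Rd^{r-1}\log R)$. In particular,
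$$\sum_t\operatorname{codim}\mathcal A_{t,4}\le CRd^3\log R.\tag{6}$$

**Step 2: find disjoint sets of compensating tokens.** Color the tokens independently and uniformly with 75 colors. We use the matrix Chernoff bound (Tropp, 2012): if independent matrices of dimension at most $R$ satisfy $0\preceq Z_t\preceq\delta I$ and $\sum_t\mathbb EZ_t=aI$, then
$$\Pr\Big[\lambda_{\min}\Big(\sum_tZ_t\Big)\le a/2\Big]\le Re^{-a/(8\delta)}.$$
For each color $c$ and each $r\le3$, apply this on the range of the matrix $A$ from Step 1, with $Z_t=\mathbf 1_{t\in c}A^{-1/2}A_tA^{-1/2}$ and $a=1/75$. Each of the 225 failure probabilities is at most $1/226$. Hence some coloring satisfies
$$\sum_{t\in G}J_{t,r}\mathsf P_{\mathcal U_{t,r}}J_{t,r}^\top\preceq300\sum_{t\in c}J_{t,r}\mathsf P_{\mathcal A_{t,r}}J_{t,r}^\top\qquad\text{for all }c\text{ and }r\le3 .$$
Taking minimum-norm solutions now gives linear maps
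$$\mathsf K_{r,c}:\bigoplus_{t\in G}\mathcal U_{t,r}\to\bigoplus_{t\in c}\mathcal A_{t,r},\qquad J_r\mathsf K_{r,c}=-J_r,$$
of rank at most $R$ and operator norm at most $\sqrt{300}$.

**Step 3: extend block-diagonal tensors to screened ones.** Let $(n_1,n_2,n_3,n_4)=(1,3,13,75)$, so that $n_r=1+\sum_{0<j<r}\binom rjn_j$.

*Claim.* Given a set of $n_r$ colors containing $c$, there is a linear map $\mathsf E$ on $\bigoplus_{t\in c}\mathcal A_{t,r}$ with universally bounded norm. Each tensor $\mathsf EY$ is screened, uses only tokens of those colors, and has the same diagonal blocks as $Y$.

For $r=1$, take the identity. For $r>1$, divide the colors other than $c$ into disjoint palettes, one of size $n_{|I|}$ for each nonempty proper $I\subset[r]$. Choose a color $c_I$ in each palette. Define $\mathsf B_I$ on $H_G^{\otimes|I|}$ by projecting onto $\bigoplus_t\mathcal U_{t,|I|}$, applying $\mathsf K_{|I|,c_I}$, and extending inside the palette by induction.

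The map $\mathsf B_I$ has bounded norm, rank at most $R$, and screened values. Also, $J_{|I|}+J_{|I|}\mathsf B_I$ vanishes on $\bigoplus_t\mathcal U_{t,|I|}$. Put
$$\mathsf EY=\sum_{\mathcal F}\Big(\bigotimes_{I\in\mathcal F}\mathsf B_I\Big)Y.\tag{7}$$
Here $\mathcal F$ ranges over families of pairwise disjoint nonempty proper subsets of $[r]$, including the empty family. Uncovered slots are left unchanged.

If $\mathcal F\ne\emptyset$, two slots of its term carry different colors. That term has no diagonal blocks, so $\mathsf EY$ has the diagonal blocks of $Y$.

To check screening, apply $J_{|I_0|}$ to a nonempty proper set of slots $I_0$.

- If $I_0$ meets some $I\in\mathcal F$ without being contained in it, its slots carry different colors, and the term vanishes.
- If $I_0\subsetneq I\in\mathcal F$, the term vanishes because $\mathsf B_I$ has screened values.
- The remaining terms pair up as $\mathcal F$ and $\mathcal F\cup\{I_0\}$, with $I_0$ disjoint from all members of $\mathcal F$. Each pair cancels, because the $I_0$ slots of $Y$ lie in $\bigoplus_t\mathcal U_{t,|I_0|}$.

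This proves the claim.

**Step 4: estimate the distance.** Let $\mathcal W_t=\{\nabla^4v(x_t^0):v\in\mathcal Z^3\}$. In each Leibniz term for a triple product, some factor receives a set $I$ of at least two derivatives. There are 11 such sets. For each of them, the terms lie in
$$\{\nabla^{|I|}z(x_t^0):z\in\mathcal Z\}\otimes(\mathbb R^d)^{\otimes(4-|I|)}.$$
Hence $\dim\mathcal W_t\le11\bar wd^2$.

Fix a color $c$. Let $U_\alpha^c$ be the part of $U_\alpha^G$ on that color, and let $Y_\alpha$ be its projection onto $\bigoplus_{t\in c}(\mathcal A_{t,4}\cap\mathcal W_t^\perp)$. Then $\mathsf EY_\alpha$ is screened and satisfies (S2), so it is silent. By (6),
$$\sum_\alpha|U^c_\alpha-Y_\alpha|^2=\sum_{t\in c}\operatorname{codim}(\mathcal A_{t,4}\cap\mathcal W_t^\perp)\le C\big(Rd^3\log R+|G|\bar wd^2\big).$$

Let $\Theta_I$ project the slots in $I$ onto the row space of $\mathsf B_I$. From (7),
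$$|\mathsf EY_\alpha-Y_\alpha|\le C\sum_I|\Theta_IY_\alpha|\le C|U_\alpha^c-Y_\alpha|+C\sum_I|\Theta_IU^c_\alpha|.$$
The slots outside $I$ keep the contributions of different tokens orthogonal. Therefore
$$\sum_\alpha|\Theta_IU_\alpha^c|^2\le d^{4-|I|}\operatorname{rank}\mathsf B_I\le Rd^3.$$
Combining these bounds and summing over the 75 colors proves the lemma. □

## B Hoeffding Components of the Projector

We prove Lemma 4.4. The case $s=0$ follows from $|\Pi|^2\le m$, so let $s\ge1$. Put $u_t=\psi(x_t)/|\psi(x_t)|$ and $p_t=u_tu_t^\top$.

**Moment estimates.** Only $O(d^3)$ pairs $e,e'$ share an index. So $|\psi|^2$ has mean $m$ and variance $O(d^3)$. By (G1), $\Pr[|\psi|^2<m/2]$ decays faster than every power of $d$. Since $\mathbb E\langle\psi(x_1),\psi(x_2)\rangle^2=m$, (G1) also gives
$$\|\langle u_1,u_2\rangle\|_r=O(m^{-1/2})\quad\text{for every fixed }r.\tag{8}$$

Signed permutations of the input coordinates act on $\mathbb R^m$. A matrix commuting with all sign changes is diagonal, and one that also commutes with permutations is scalar. Hence $\mathbb Ep_t=I/m$. Likewise, every equivariant matrix function $A(x)$ satisfies $\mathbb EAA^\top=m^{-1}\|A\|_2^2I$. For such functions,
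$$\|A_1(x_1)\cdots A_s(x_s)\|_2^2=m^{1-s}\prod_i\|A_i\|_2^2.\tag{9}$$

**Expansion.** Let $U=[u_1,\dots,u_D]$ and $U^\top U=I+\Gamma$. When $|\Gamma|\le1/2$, expand $\Pi=I-U(I+\Gamma)^{-1}U^\top$ as a Neumann series. By (8), the complementary event has probability smaller than every power of $d$. On that event, $I-\Pi$ and each of the first $s$ terms of the series have bounded Frobenius norm. Thus
$$\Pi=I-\sum_{j<s}U(-\Gamma)^jU^\top+O_{L^2}(m^{-s/2}).$$
The matrix $U\Gamma^jU^\top$ is the sum of the words $p_{t_0}\cdots p_{t_j}$ with distinct neighboring indices. Only words containing every index of $[s]$ have a nonzero $[s]$-component. Writing $p_\pi=p_{\pi(1)}\cdots p_{\pi(s)}$, we get
$$\Pi_{[s]}=(-1)^s\Big(\sum_\pi p_\pi\Big)_{[s]}+O_{L^2}(m^{-s/2}),\qquad(p_\pi)_{[s]}=m^{-s}\prod_{i=1}^s(mp_{\pi(i)}-I).\tag{10}$$

**The norm bound.** We claim that $\mathbb E\langle p_\pi,p_{\pi'}\rangle$ equals $m^{1-s}$ if $\pi=\pi'$, and is $O(m^{1/2-s})$ otherwise. This is immediate for $s=1$.

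If the first letters agree, integrating that input gives a factor $1/m$ and reduces $s$ by one. If they differ, $\langle p_\pi,p_{\pi'}\rangle$ is a product of inner products of unit vectors, at least $2s-1$ of which have distinct indices. Hölder's inequality and (8) then apply.

So $\|\sum_\pi p_\pi\|_2^2=(1+o(1))\,s!\,m^{1-s}$. Taking a Hoeffding component does not increase the norm, which proves the first estimate.

**Comparison with $\Xi$.** We have $|mp_1-\psi(x_1)\psi(x_1)^\top|=\big|m-|\psi(x_1)|^2\big|$. Also, $\psi\psi^\top-I-\Xi$ vanishes at disjoint pairs $e,e'$, and its other entries have bounded second moments. Hence $\|mp_1-I-\Xi(x_1)\|_2^2=O(d^3)=O(m^2/d)$.

Both $mp_1-I$ and $\Xi$ are equivariant, with $L^2$ norm $O(m)$. Replace the factors in (10) one at a time and use (9). This proves the second estimate. □

## C Spectral Moments

We prove Lemma 5.1 using Theorem 1.1 of Bai & Zhou (2008), in its isotropic case. Suppose that $\chi_1,\dots,\chi_n\in\mathbb R^{m'}$ are i.i.d. and isotropic, that $m'/n\to1/\gamma$, and that $\operatorname{Var}(\chi_1^\top B\chi_1)=o(n^2)$ for deterministic $B$ of bounded operator norm. Then the empirical spectral distribution of their sample covariance converges weakly to $\mu$, almost surely.

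For $\chi_t=\chi(x_t)$, the Gaussian Poincaré inequality bounds this variance by $C\,\mathbb E|x_1|^6=O(d^3)$. So the theorem applies.

Next we show that $\mathbb E\operatorname{tr}\Sigma^r\le C_rm'$ for every $r\ge0$, by induction on $r$. For $r\ge1$, symmetry gives $\mathbb E\operatorname{tr}\Sigma^r=\mathbb E\chi_1^\top\Sigma^{r-1}\chi_1$. Substitute $\Sigma=\Sigma'+\chi_1\chi_1^\top/n$ and expand.

For a unit vector $u$ and $a=\sum_ia_i$, Hölder's inequality gives $\prod_iu^\top\Sigma'^{\,a_i}u\le u^\top\Sigma'^{\,a}u$. A term with $a\le r-1$ factors $\Sigma'$ is therefore at most
$$(|\chi_1|^2/n)^{r-1-a}\,\chi_1^\top\Sigma'^{\,a}\chi_1 .$$
Condition on $\Sigma'$ and diagonalize it. Cauchy–Schwarz and (G1) bound the conditional expectation by $C_r\operatorname{tr}\Sigma'^{\,a}\le C_r\operatorname{tr}\Sigma^a$. This completes the induction.

The expected spectral distributions thus have uniformly bounded moments of every order. Their weak convergence therefore implies convergence of all moments. Finally, $\mathbb E\|\Sigma\|_{\rm op}^r\le(\mathbb E\operatorname{tr}\Sigma^{2r})^{1/2}=O(d)$ for every fixed $r$, which gives the operator-norm bound. □
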